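\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\w}{\omega}
\newcommand{\imu}{_{\mathrm{imu}}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf A Short Proof of the Sensitivity Bounds\\ for Vision-Aided Inertial Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hernandez, Tsotsos and Soatto bound the errors in alignment, scale and tilt that visual and inertial data cannot reveal when the sensor biases drift at a rate of at most $\epsilon<1$. We give a short, self-contained proof of their four bounds, for the same noise-free model, the same family of candidate trajectories, and the same excitation conditions on the rotation. All four come from one principle: a fixed vector is small if its cross product with an exciting signal stays small. The constants are explicit. The constant for tilt involves the duration of the excitation, and those for tilt and translational alignment involve the measured jerk unless it is at most $2\epsilon$. The original statement also asserts that the bounds are sufficient for indistinguishability. We show that this is false, and replace it by an exact criterion and, for motions with bounded derivatives, a converse with different constants.
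\end{abstract}

\section{Introduction}

We revisit the question of how well a camera and an inertial measurement unit (IMU) determine the motion of the platform that carries them. Images leave the scale, the spatial frame and the camera-to-IMU alignment undetermined. Inertial data restrict these ambiguities, but the data are corrupted by biases. A wrong trajectory therefore cannot be ruled out if the biases needed to explain it drift slowly enough. The main result of Hernandez, Tsotsos and Soatto \cite[Claim 1]{HTS} consists of four inequalities that limit how wrong such a trajectory can be.

{\em Our main contribution is a short proof of these inequalities}, under the excitation conditions of Definition \ref{def-se}. The drift of the accelerometer bias controls a sum of three terms, each linear in one unknown. On each of three time intervals two of the terms are small, hence so is the third. Up to a small error, that term dominates a cross product, and the bound can be read off.

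{\em We also correct the statement.} It is phrased in \cite{HTS} as an equivalence, although only necessity is argued there. Sufficiency is false as printed, so we prove an exact criterion and a quantitative converse in its place. The statement leaves three constants unspecified, and the proof in \cite{HTS} suggests values for them. We improve on the first, and on the second under the jerk bound used there. We show that the third has to be enlarged.

\subsection*{Related work}

The observability of visual-inertial navigation with unknown alignment is studied in \cite{JS,KS}, and observability under unrestricted unknown inputs in \cite{Mar}. The formulation with bounded bias rates is that of \cite{HTS}. Its bounds are invoked in \cite{TCS,TS}, and we know of no proof other than the original one.

From that proof we keep the starting point, which is to solve for the biases and differentiate, and the use of three intervals. The argument in \cite[App.~A.3]{HTS} sets up an auxiliary excitation measure and two eigenvector lemmas. It then splits the unknowns into scale and rotation parts and follows the cross terms through three separate chains of estimates. We leave the unknowns whole. One triangle inequality then serves all three intervals, and one elementary fact about rotations replaces the two lemmas. That fact is Lemma \ref{lem} below, whose case $s=1$ corresponds to \cite[Lemma 4]{HTS}. No result of \cite{HTS} is assumed.

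\subsection{Notation}

We use the symbols of \cite{HTS}. A pose is $g=(R,T)\in\SE(3)$, and $\widehat\w x=\w\times x$. For $\sigma>0$ we write $\sigma(g)=(R,\sigma T)$. Vectors carry the Euclidean norm and matrices the operator norm. The minimum and maximum excitation of a signal $f:\I\to\RR^3$ are
\[
m(f\!:\!\I)\doteq\inf_{\|x\|=1}\,\sup_{t\in\I}\|f(t)\times x\|,
\qquad
M(f\!:\!\I)\doteq\sup_{t\in\I}\|f(t)\|.
\]
Thus $m\le M$. When $m>0$, the definition says that for every fixed vector $x$,
\begin{equation}\label{eq-cross}
\|f(t)\times x\|\le C\ \text{ for all } t\in\I
\quad\Longrightarrow\quad
\|x\|\le \frac{C}{m(f\!:\!\I)}.
\end{equation}
A second formula for $m$ is given in \cite{HTS}, with $|f\cdot x|$ in place of $\|f\times x\|$. It can give a smaller value but never a larger one, since $|f\cdot y|\le\|f\times x\|$ for orthonormal $x,y$. Our bounds therefore hold with either formula. The examples of Sect.~\ref{sect-examples} also work for both.

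\subsection{Mechanization equations and sensor model}

Gravity $\gamma\ne0$ and the IMU data $\w\imu,\alpha\imu$ are given on $\RR^+$. With the noise set to zero and the initial state left free, the model is
\begin{equation}\label{eq-model}
\dot R=R\,\widehat\w,\qquad \w\doteq\w\imu-\w_b,\qquad
\ddot T=R(\alpha\imu-\alpha_b)+\gamma .
\end{equation}
We take $\w\imu,\w_b$ twice differentiable and $\alpha\imu,\alpha_b$ differentiable. Given the data, a trajectory determines its biases $\w_b,\alpha_b$ through \eqref{eq-model}. It therefore has a well-defined {\em drift rate}
\[
\rho(g)\doteq\sup_{t\ge0}\,\max\bigl\{\|\dot\w_b(t)\|,\ \|\ddot\w_b(t)\|,\ \|\dot\alpha_b(t)\|\bigr\}.
\]
The model admits exactly the trajectories with $\rho\le\epsilon$, where $\epsilon<1$ is fixed.

\subsection{Imaging model and alignment}

A static point $X$ is seen at $\pi(g_{cb}\,g^{-1}(t)X)$, where $\pi$ is perspective projection and $g_{cb}$ is the constant alignment. As in \cite[Claim 1]{HTS}, the candidates to be compared with the true trajectory $g$ are
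\begin{equation}\label{eq-candidate}
\tilde g(t)=\sigma\bigl(g_B\,g(t)\,g_A\bigr),
\qquad \|T_A\|\le M_A,\qquad 0<m_\sigma\le\sigma\le M_\sigma,
\end{equation}
with constant $\sigma$, $g_A=(R_A,T_A)$ and $g_B=(R_B,T_B)$. Every candidate reproduces the images. Indeed, the constant points $\tilde X=\sigma\cdot(g_BX)$ and alignment $\tilde g_{cb}=\sigma(g_{cb}g_A)$ give $\tilde g_{cb}\tilde g^{-1}\tilde X=\sigma\cdot(g_{cb}g^{-1}X)$, and $\pi$ ignores the factor $\sigma$. Hence $\tilde g$ is {\em indistinguishable} from $g$ precisely when $\rho(\tilde g)\le\epsilon$ for the same IMU data.

\section{Analysis of the model}

The inequalities to be proved are (13)--(16) of \cite{HTS}:
\begin{gather}
\|I-R_A\|\le\frac{2\epsilon}{m(\dot\w\imu\!:\!\RR^+)},\tag{H1}\\
|\sigma-1|\le\frac{k_1\epsilon+M_\sigma\|I-R_A\|}{m(\dot\alpha\imu\!:\!\I_1)},\tag{H2}\\
\|T_A\|\le\frac{\epsilon\,(k_2+(2M_\sigma+1)M_A)}{m_\sigma\,m(\ddot\w\imu\!:\!\I_2)},\tag{H3}\\
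\|(I-R_B^T)\gamma\|\le
\frac{\epsilon\,(k_3+M_\sigma M_A)+(|\sigma-1|+\epsilon)\,M(\w\!:\!\I_3)\,\|\gamma\|}{m_\sigma\,m(\w\!:\!\I_3)}.\tag{H4}
\end{gather}
The intervals $\I_j$ and constants $k_j$ come from excitation conditions, which \cite{HTS} specifies in the course of the proof. We need only the conditions on the rotation.

\begin{defn}[Sufficient Excitation]\label{def-se}
The motion is {\bf sufficiently exciting} if there are intervals $\I_1,\I_2,\I_3$ such that the denominators in {\rm(H1)--(H4)} are positive and
\[
\|\dot R\|\le\epsilon\ \text{ on }\I_1\cup\I_2,\qquad
\|\ddot R\|\le\epsilon\ \text{ on }\I_1\cup\I_2\cup\I_3,\qquad
\|\dddot R\|\le\epsilon\ \text{ on }\I_1\cup\I_3 .
\]
We take $\I_3$ to have finite length $\ell$.\footnote{An unbounded $\I_3$ reduces to this case. Since $\w$ is bounded on it, by \eqref{eq-kin} below, Dini's theorem on the unit sphere gives a bounded subinterval on which $m(\w\!:\!\cdot)$ is at least half as large. One uses that subinterval and doubles $k_3$.}
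\end{defn}

With $K\doteq R^T\ddot R$ and $u\doteq(\sigma I-R_B^T)\gamma$, the three terms mentioned in the introduction are
\[
e_1\doteq(\sigma I-R_A)\,\dot\alpha\imu,\qquad
e_2\doteq\sigma\dot K\,T_A,\qquad
e_3\doteq\dot R^Tu .
\]
We will see that $\|e_i\|\le b_i\epsilon$ on the two intervals other than $\I_i$, and consequently $\|e_j\|\le c_j\epsilon$ on $\I_j$. Writing $J\doteq M(\dot\alpha\imu\!:\!\I_2\cup\I_3)$ for the measured jerk, these constants are
\begin{gather*}
c_j\doteq1+M_\sigma+\sum_{i\ne j}b_i,\qquad
b_2\doteq2M_\sigma M_A,\qquad
b_3\doteq(1+M_\sigma)\|\gamma\|,\\
b_1\doteq\begin{cases}
2(1+M_\sigma)&\text{if }J\le2\epsilon,\\
c_1J/m(\dot\alpha\imu\!:\!\I_1)&\text{otherwise.}
\end{cases}
\end{gather*}
The definition is not circular, because $c_1$ does not involve $b_1$. Finally, let $\Lambda\doteq1+\frac12\,\ell\,M(\w\!:\!\I_3)$.

\begin{claim}[Indistinguishable Trajectories]\label{claim-main}
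Let $g$ satisfy \eqref{eq-model} with $\rho(g)\le\epsilon<1$, and let $\tilde g$ be as in \eqref{eq-candidate}. Then $\tilde g$ is indistinguishable from $g$ if and only if, at all times,
\begin{equation}\label{eq-exact}
\begin{gathered}
\|\dot\w_b-(I-R_A)\dot\w\imu\|\le\epsilon,\qquad
\|\ddot\w_b-(I-R_A)\ddot\w\imu\|\le\epsilon,\\
\|\sigma\dot\alpha_b-e_1-e_2-e_3\|\le\epsilon .
\end{gathered}
\end{equation}
If this holds and the motion is sufficiently exciting, then
\begin{align}
\|I-R_A\|&\le\frac{2\epsilon}{m(\dot\w\imu\!:\!\RR^+)},\label{b-rot}\\
|\sigma-1|\le\|\sigma I-R_A\|&\le\frac{c_1\epsilon}{m(\dot\alpha\imu\!:\!\I_1)},\label{b-scale}\\
\sigma\|T_A\|&\le\frac{(c_2+2M_\sigma M_A)\,\epsilon}{m(\ddot\w\imu\!:\!\I_2)},\label{b-trans}\\
\sigma\|(I-R_B^T)\gamma\|&\le\frac{\Lambda c_3\,\epsilon}{m(\w\!:\!\I_3)}+|\sigma-1|\,\|\gamma\|.\label{b-tilt}
\end{align}
In particular, {\rm(H1)--(H4)} hold with $k_1=c_1$, $k_2=c_2$ and $k_3=\Lambda c_3$.
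\end{claim}

For comparison, the values suggested in \cite{HTS} are
\[
k_1=2M_\sigma M_A+(2M_\sigma+1)(\|\gamma\|+1),\qquad
k_2=(2M_\sigma+1)(\|\gamma\|+3),\qquad
k_3=2M_\sigma+3 .
\]
Our $c_1$ is smaller than the first. When $J\le2\epsilon$, which is the case treated there, $c_2=(M_\sigma+1)(\|\gamma\|+3)$ is smaller than the second. The third value is not valid (Example \ref{ex-flip}). In \cite{HTS} the bound $J\le2\epsilon$ is inferred from a further assumption, that $\|\ddot T-\gamma\|\le\epsilon$ on $\I_2\cup\I_3$. It does not follow from that assumption (Example \ref{ex-jerk}), which is why Claim \ref{claim-main} also covers $J>2\epsilon$.

In the opposite direction, the left-hand sides of (H1)--(H4) control the drift rate of the candidate.

\begin{claim}[Converse]\label{claim-converse}
Let $g$ and $\tilde g$ be as in the first sentence of Claim \ref{claim-main}. Suppose that $\w$, $\dot K$, $\dot\w\imu$, $\ddot\w\imu$ and $\dot\alpha\imu$ have norm at most $L$ on $\RR^+$, and put
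\[
d\doteq\|I-R_A\|+(1+\|\gamma\|)\,|\sigma-1|+\sigma\|T_A\|+\sigma\|(I-R_B^T)\gamma\| .
\]
Then $\rho(\tilde g)\le\rho(g)+(L+1)\,d$. In particular, $\tilde g$ is indistinguishable from $g$ if $d\le(\epsilon-\rho(g))/(L+1)$.
\end{claim}

The candidates with $d=0$ are the gauge transformations, that is, translations and rotations about gravity. If $\rho(g)<\epsilon$ and $L$ is finite, Claim \ref{claim-converse} shows that all sufficiently small errors in alignment, scale and tilt are undetectable as well. Under these assumptions we thus recover the lack of observability asserted in \cite[Claim 2]{HTS}. Both claims are proved in Appendix \ref{app}.

\section{Validation of the corrections}\label{sect-examples}

Three examples account for the differences between our statement and that of \cite{HTS}. The proofs do not depend on them.

\begin{example}[The bounds are not sufficient]\label{ex-if}
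Take any admissible motion for which $m_0\doteq m(\dot\w\imu\!:\!\RR^+)$ satisfies $0<2\epsilon\le m_0<\infty$. Let $Q$ be the rotation about a unit vector $n$ by the angle $\theta\in(0,\pi/3]$ with $\sin(\theta/2)=\epsilon/m_0$, so that $\|I-Q\|=2\epsilon/m_0$. Set $\sigma=1$, $T_A=0$ and $R_B=I$. Both $R_A=Q$ and $R_A=Q^T$ satisfy (H1)--(H4), whatever the constants $k_j\ge0$.

If both candidates were indistinguishable, the first inequality in \eqref{eq-exact} would give $\|(Q-Q^T)\dot\w\imu\|\le2\epsilon$ at all times. But $Q-Q^T=2\sin\theta\,\widehat n$, so
\[
\sup_t\|(Q-Q^T)\dot\w\imu\|\ge2m_0\sin\theta=4\epsilon\cos(\theta/2)>2\epsilon .
\]
Thus the ``if'' in \cite[Claim 1]{HTS} fails for every such motion.
\end{example}

\begin{example}[The duration matters]\label{ex-flip}
Let the true biases vanish, and take $\sigma=1$, $g_A$ the identity, and $R_B\gamma=-\gamma$. By \eqref{eq-exact}, this upside-down candidate is indistinguishable as long as $\|\dot R^T\gamma\|\le\epsilon/2$ at all times.

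Put $z=\gamma/\|\gamma\|$ and choose a unit vector $v$ with $v\cdot z=1/\sqrt3$. Let $\lambda=\sqrt\epsilon/2$ and $\mu=\epsilon/(2\|\gamma\|)$, with $\epsilon>0$ so small that $\mu\le\lambda/4$. On $\I_3=[0,2\pi/\mu]$ take $\alpha\imu=0$ and
\[
R(t)=e^{\lambda t\widehat z}e^{\mu t\widehat v},\qquad\text{so that}\qquad
\w(t)=\lambda e^{-\mu t\widehat v}z+\mu v .
\]
Then $\|\dot R^T\gamma\|\le\mu\|\gamma\|=\epsilon/2$, and $\|\ddot R\|,\|\dddot R\|\le(\lambda+\mu)^2\le\epsilon$. Afterwards, slow both rotations to a stop. Then add an interval $\I_1$ of pure translation and an interval $\I_2$ of free fall with a wobble small enough to keep $\|\dot R^T\gamma\|\le\epsilon/2$ and to satisfy Definition \ref{def-se}.

The vectors $e^{-\mu t\widehat v}z$ at $\mu t=0,2\pi/3,4\pi/3$ are orthonormal. Hence $m(\w\!:\!\I_3)\ge\lambda/\sqrt3-\mu\ge\lambda/4$, while $M(\w\!:\!\I_3)\le2\lambda$. So (H4) requires
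\[
2m_\sigma\|\gamma\|\le8\sqrt\epsilon\,(k_3+M_\sigma M_A)+8\epsilon\|\gamma\| .
\]
As $\epsilon\to0$, this forces $k_3$ to grow at least like $\epsilon^{-1/2}$, which is exactly the order of $\Lambda$ here.
\end{example}

\begin{example}[The jerk matters]\label{ex-jerk}
Let the true biases vanish. Fix $\epsilon>0$, $\sigma\ne1$, $T_A\ne0$ and $R_A=R_B=I$, and take
\[
\w(t)=N^{-3/2}(\cos Nt,\ \sin Nt,\ \cos2Nt),\qquad
\alpha\imu=-\frac{\sigma}{\sigma-1}\,KT_A .
\]
Then $e_1+e_2=0$ and $e_3=O(N^{-3/2})$, so the candidate is indistinguishable for large $N$. Moreover $\dot R$, $\ddot R$ and $\ddot T-\gamma$ are $O(N^{-1/2})$, so $\I_2=[0,2\pi]$ meets the conditions that \cite{HTS} imposes on that interval. Yet $m(\ddot\w\imu\!:\!\I_2)$ is a positive multiple of $N^{1/2}$. Those conditions therefore do not give (H3) with a constant $k_2$ independent of the motion. Nor do they bound $\dot\alpha\imu$, which is of order $N^{1/2}$ here.
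\end{example}

\section{Discussion}

The biases needed to explain a candidate trajectory, once rotated by $R_A$, are affine in the unknowns $R_A$, $\sigma$, $\sigma T_A$ and $(\sigma I-R_B^T)\gamma$. Working with these unknowns reduces the four bounds of \cite{HTS} to four applications of \eqref{eq-cross}. It also removes the alignment error from the bound on scale.

The bounds enclose the indistinguishable candidates without describing them exactly. They also rely on restrictive excitation conditions. For instance, $\|\w\|\le\sqrt\epsilon$ on $\I_3$, so the right-hand side of \eqref{b-tilt} is never below $c_3\sqrt\epsilon$. The criterion \eqref{eq-exact} is exact and applies to every motion.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary claim}

\begin{lemma}\label{lem}
For $Q\in\SO(3)$ and $s>0$, there is a vector $q$ with $\|q\|=\|sI-Q\|\ge|s-1|$ such that $\|x\times q\|\le\|(sI-Q)x\|$ for all $x\in\RR^3$.
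\end{lemma}

\begin{proof}
Let $Q$ rotate by $\theta$ about the unit vector $n$. The map $sI-Q$ multiplies the axis by $s-1$ and the plane $n^\perp$ by the complex number $s-e^{i\theta}$. Hence $\|sI-Q\|=|s-e^{i\theta}|\ge|s-1|$. The component of $x$ in that plane has length $\|x\times n\|$, so $q=|s-e^{i\theta}|\,n$ works.
\end{proof}

\subsection{Indistinguishable trajectories}

\begin{proof}[Proof of Claim \ref{claim-main}]
We have $\tilde R=R_BRR_A$ and $\tilde T=\sigma(R_B(T+RT_A)+T_B)$. So $\tilde g$ has angular velocity $R_A^T\w$, and
\[
R_A\tilde R^T(\ddot{\tilde T}-\gamma)=\sigma(\alpha\imu-\alpha_b)+\sigma KT_A+R^Tu .
\]
By \eqref{eq-model}, its biases satisfy
\[
R_A\tilde\w_b=\w_b-(I-R_A)\w\imu,\qquad
R_A\tilde\alpha_b=\sigma\alpha_b-(\sigma I-R_A)\alpha\imu-\sigma KT_A-R^Tu .
\]
Differentiating shows that the left-hand sides in \eqref{eq-exact} are $\|\dot{\tilde\w}_b\|$, $\|\ddot{\tilde\w}_b\|$ and $\|\dot{\tilde\alpha}_b\|$. This proves the equivalence.

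Now assume \eqref{eq-exact} and sufficient excitation. Since $\rho(g)\le\epsilon$, at all times
\begin{equation}\label{eq-sum}
\|(I-R_A)\dot\w\imu\|\le2\epsilon,\qquad \|e_1+e_2+e_3\|\le(1+M_\sigma)\,\epsilon .
\end{equation}
In particular, $\|e_j\|\le c_j\epsilon$ wherever the other two terms obey $\|e_i\|\le b_i\epsilon$.

The symmetric and skew parts of $K=\widehat\w^2+\widehat{\dot\w}$ have norm at most $\|K\|=\|\ddot R\|$. So on all three intervals
\begin{equation}\label{eq-kin}
\|\dot R\|=\|\w\|\le\sqrt\epsilon<1,\qquad\|\dot\w\|\le\epsilon .
\end{equation}
As $\dot K=\dot R^T\ddot R+R^T\dddot R$, we get $\|e_2\|\le b_2\epsilon$ on $\I_1\cup\I_3$. As $\|u\|\le b_3$, we get $\|e_3\|\le b_3\epsilon$ on $\I_1\cup\I_2$.

\begin{description}
\item[\eqref{b-rot}, \eqref{b-scale}]
We now have $\|(I-R_A)\dot\w\imu\|\le2\epsilon$ on $\RR^+$ and $\|(\sigma I-R_A)\dot\alpha\imu\|=\|e_1\|\le c_1\epsilon$ on $\I_1$. Lemma \ref{lem} and \eqref{eq-cross} give both bounds.

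It follows that $\|e_1\|\le\|\sigma I-R_A\|\,J\le b_1\epsilon$ on $\I_2\cup\I_3$: use $\|\sigma I-R_A\|\le1+M_\sigma$ if $J\le2\epsilon$, and \eqref{b-scale} otherwise. Hence $\|e_2\|\le c_2\epsilon$ on $\I_2$ and $\|e_3\|\le c_3\epsilon$ on $\I_3$.

\item[\eqref{b-trans}]
For orthonormal $x,y$, differentiating $y\cdot Kx=y\cdot(\dot\w\times x)+(\w\cdot x)(\w\cdot y)$ gives, on $\I_2$,
\[
|y\cdot(\dot Kx-\ddot\w\times x)|=|(\dot\w\cdot x)(\w\cdot y)+(\w\cdot x)(\dot\w\cdot y)|\le\|\w\|\,\|\dot\w\|\le\epsilon,
\]
by Cauchy--Schwarz and \eqref{eq-kin}. Taking $y$ along $\ddot\w\times x$ and using $\|\ddot\w_b\|\le\epsilon$, we obtain $\|\ddot\w\imu\times x\|\le\|\dot Kx\|+2\epsilon$. By homogeneity, $\|\ddot\w\imu\times\sigma T_A\|\le(c_2+2M_\sigma M_A)\,\epsilon$ on $\I_2$. Apply \eqref{eq-cross}.

\item[\eqref{b-tilt}]
The vector $p\doteq R^Tu$ has length $\|u\|$, and $\dot p=e_3=-\w\times p$ has norm at most $c_3\epsilon$ on $\I_3$. If $p_0$ is the value of $p$ at the midpoint of $\I_3$, then on that interval
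\[
\|\w\times p_0\|\le\|\w\times p\|+\|\w\|\,\|p-p_0\|\le\Lambda c_3\epsilon .
\]
By \eqref{eq-cross}, $\|u\|\le\Lambda c_3\epsilon/m(\w\!:\!\I_3)$. The bound follows from
\begin{equation}\label{eq-u}
u=\sigma(I-R_B^T)\gamma+(\sigma-1)R_B^T\gamma .
\end{equation}
\end{description}
Finally, \eqref{b-rot}--\eqref{b-tilt} imply (H1)--(H4), because $\sigma\ge m_\sigma$ and $m\le M$.
\end{proof}

\subsection{The converse}

\begin{proof}[Proof of Claim \ref{claim-converse}]
We saw that $\rho(\tilde g)$ is the supremum of the three left-hand sides in \eqref{eq-exact}. The first two are at most $\rho(g)+Ld$. By \eqref{eq-u} and the triangle inequality,
\[
\|e_1\|+\|e_2\|+\|e_3\|\le L\bigl(\|\sigma I-R_A\|+\sigma\|T_A\|+\|u\|\bigr)\le Ld .
\]
Since $\rho(g)<1$, we also have $\|\sigma\dot\alpha_b\|\le\rho(g)+|\sigma-1|\le\rho(g)+d$. So the third is at most $\rho(g)+(L+1)\,d$.
\end{proof}

\end{document}
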